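# Learning a Rank-k Stationary Covariance from O(√k) Fixed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many acquisition systems, a stationary signal is observed at only a few positions, selected once and for all. We study the problem of learning its $d\times d$ Toeplitz covariance matrix $T$, of rank at most $k$, from independent Gaussian samples that are all read at the same $s$ positions. Counting parameters shows that $s$ must be at least of order $\sqrt k$. Qiao and Pal reached this order for well separated frequencies, and Eldar, Li, Musco and Musco asked whether it can be reached in general. We show that it can, with no logarithmic factor and no assumption on the frequencies. For every $\delta\in(0,1)$, a random array of $C_\delta\sqrt k$ sensors and a semidefinite program achieve relative spectral error $\varepsilon$ from $C_\delta k^2(d^\delta+(k/\varepsilon)^6)$ samples. Two lower bounds complete the answer. The factor $d^\delta$ cannot be replaced by $d^{o(1)}$, and deterministic arrays of size $O(\sqrt k)$ need $d^{\Omega(\sqrt k)}$ samples when $d$ is large. The upper bound rests on a result of independent interest: $O(k)$ of the first $d$ Fourier coefficients of a positive measure with $k$ arbitrary atoms determine all $d$ of them with polynomial stability.

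## 1 Introduction

Stationary covariance functions are learned from data in Gaussian process regression, spectrum sensing and array processing. On a regular grid with $d$ sites, the unknown is a positive semidefinite Toeplitz matrix $T$. Two resources are spent in learning it: the number $n$ of independent samples, and the number $s$ of sites equipped with a sensor. Since $s$ sensors give access to about $s^2$ lags, a general $T$ needs of order $\sqrt d$ sensors. When $T$ has rank $k$, its first $k+1$ lags determine it, and $O(\sqrt k)$ sensors measure them. Extrapolating from these lags is, however, exponentially unstable. It is therefore unclear whether so few sensors are compatible with a polynomial number of samples.

Qiao and Pal [15] obtained polynomial sample complexity with $O(\sqrt k)$ sensors, assuming in particular that the frequencies of $T$ are separated by gaps of order $1/k$. The later analysis of sparse arrays in [16] also depends on frequency separation. Without separation, Eldar, Li, Musco and Musco [8] use $2k$ sensors for exact rank $k$, and $\widetilde O(k^2)$ sensors for a method that tolerates perturbations. They single out as an open question whether $O(\sqrt k)$ sensors suffice for general low-rank matrices [8, Section 2.5]. Lawrence, Li, Musco and Musco [11] obtained $\sqrt k\,\mathrm{polylog}(d/\varepsilon)$ sensors for circulant matrices, and Musco and Sheth [13] gave a fast algorithm for general matrices with $\mathrm{poly}(k,\log(d/\varepsilon))$ sensors. The tools behind these results do not reach $O(\sqrt k)$. Robust sparse Fourier transforms [10] and gap-free Fourier interpolation [3, 4] read a superlinear number of coefficients, whereas only $O(k)$ lags are available here.

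This article answers the question. With a random array, the answer is positive for every matrix of rank $k$, and the size of the array depends on neither $d$ nor the accuracy (Theorem 2). With a deterministic array, the answer is negative (Theorem 3). The construction proceeds in rounds of decreasing cost, as in [10]. It samples along random Bohr sets, which are related to the random progressions of [11] and to the quasicrystals of [12]. The new feature is that no frequency is ever isolated. What remains unknown after each round is described by a Blaschke product, and we show that its degree decreases doubly exponentially. Clusters of frequencies then need no special treatment.

Section 2 sets out the model and the classical results that we use. Section 3 presents the sampling rounds, the resulting stability theorem and the bounds on sample complexity. Section 4 lists what remains open. Proofs are given in the Appendix.

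## 2 Theoretical Background

We write $\mathbb T$ for the unit circle and $\|f\|$ for the supremum of $|f|$ on $\mathbb T$. For a complex measure $\lambda$ on $\mathbb T$, let $\lambda(f)=\int f\,d\lambda$ and $\hat\lambda(t)=\lambda(z^t)$, and let $\|\lambda\|$ be its total variation. For $A\subset\mathbb R$, the span of $\{z^t:t\in A\cap\mathbb Z\}$ is $\mathcal P(A)$, and we abbreviate $\mathcal P_a=\mathcal P([0,a])$ and $\mathcal T_a=\mathcal P([-a,a])$. Sumsets are written $2S=S+S$ and $4S=2S+2S$. The operator, Frobenius and trace norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $s_j(H)$ is the $j$-th largest singular value of $H$. Constants $C$ are absolute, and constants $C_\delta$ depend on $\delta$ only.

### 2.1 Covariance Estimation with a Fixed Array

Let $x^{(1)},\dots,x^{(n)}$ be independent with law $\mathcal N(0,T)$, where $T$ is a real positive semidefinite Toeplitz matrix indexed by $\{0,\dots,d-1\}$. By the Carathéodory–Fejér theorem, $T_{uv}=\hat\mu(u-v)$ for some positive measure $\mu$. If $T$ has rank at most $k<d$, then $\mu$ has at most $k$ atoms.

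An *array* is a set $R\subset\{0,\dots,d-1\}$, possibly random, chosen before the data and without knowledge of $T$. The learner sees $x^{(i)}_u$ for $u\in R$ only. An array and an estimator $\widehat T$ are *$\varepsilon$-accurate* if, for every such $T$ of rank at most $k$,
$$\mathbb P\big(\|\widehat T-T\|_{op}\le\varepsilon\|T\|_{op}\big)\ge 2/3 .$$
As in [11, 15], the same array serves for all samples. Otherwise two entries per sample would suffice.

### 2.2 Blaschke Products and Hankel Operators

Fix a noise level $\eta\in(0,1/e)$ and put $L=\log(1/\eta)$. For $1\le m\le d$, let $\mathbb D_m$ be the disc of radius $e^{L/m}$. Its Hardy space $H^2_m$ has norm $\|\cdot\|_m$ and orthonormal basis $(\zeta^t)_{t\ge0}$, where $\zeta=e^{-L/m}z$. Evaluation at a point of $\mathbb T$ has squared norm
$$\Theta_m=(1-e^{-2L/m})^{-1}\le 2m .$$
Multiplication by $F$ is denoted by $V_F$. Let $\mathcal B_m(k)$ be the set of Blaschke products of $\mathbb D_m$ of degree at most $k$. For $B\in\mathcal B_m(k)$, the operator $V_B$ is an isometry, and the *model space* $K_B=H^2_m\ominus BH^2_m$ has dimension at most $k$. We use four standard facts.

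**(F1) Truncation.** Restricting the Fourier coefficients of a function to an interval of length at most $4d$ multiplies its supremum norm by at most $C\log d$. Hence, by the Schwarz lemma, if $F$ is analytic and bounded by $1$ on $\mathbb D_m$, its Taylor polynomial $\widetilde F\in\mathcal P_m$ satisfies $\|F-\widetilde F\|\le C\eta\log d$.

**(F2) Change of disc.** If $m'\le m$ and $B\in\mathcal B_m(k)$, the element of $\mathcal B_{m'}(k)$ with the same zeros is $B$ times an analytic function bounded by $1$ on $\mathbb D_m$. This follows from the maximum principle.

**(F3) The Adamjan–Arov–Kreĭn theorem** [1, 2], [14, Chapter 4]. Let $\Gamma$ be a compact Hankel matrix whose entries are scalars or column vectors. If at most $N$ singular values of $\Gamma$ exceed $A$, then $\|\Gamma V_b\|_{op}\le A$ for some Blaschke product $b$ of degree at most $N$. Here $bH^2$ is the kernel of an optimal Hankel approximant of rank at most $N$.

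**(F4) Sarason's theorem** [17]. Let $P$ be the orthogonal projection onto $K_B$, and let $F$ be bounded and analytic on $\mathbb D_m$. Then $PV_F$ is a Hankel operator followed by an isometry. There is an analytic $G$ such that $B$ divides $G-F$ and $\sup_{\mathbb D_m}|G|=\|PV_F\|_{op}$.

By (F1), a Blaschke product is a bounded filter of effective length $m$, however its zeros are clustered. This is why it replaces Prony's annihilating polynomial below.

## 3 Main Results

We first show that one round of sampling replaces a Blaschke product by one of smaller degree. Iterating gives a stability theorem, from which the statistical guarantee follows. Propositions 1 and 2 use the following convention.

**Assumption 1.** The exponent $\delta\in(0,1)$ is fixed, $d\ge d_0(\delta)$ is large enough, and $0<\eta\le d^{-\delta}$.

### 3.1 One Round of Sampling

**Assumption 2.** The parameters of the round are an integer $q\ge2$ and real numbers $k,m\in[1,d]$ and $c\in[(\log\log d)^{-6},1/10]$. They satisfy $a\ge1$, where
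$$M=\lfloor cm\rfloor,\qquad \ell=\lfloor cM\rfloor,\qquad a=\lfloor\ell/4\rfloor .$$

Within a round, $A\lesssim A'$ means $A\le\eta^{-Cc}A'$. By Assumptions 1–2, every constant $C_\delta$ and every fixed power of $L$, $\log d$ or $1/c$ is $\lesssim1$. A factor $k$ or $d$ need not be, and such factors must be avoided because the number of rounds is unbounded.

**Random Bohr sets.** Let $\rho=\min(1,2q^4k/M)$. Draw $\alpha,\beta$ independently and uniformly from $[0,1)$, and set
$$S=\{t\in\mathbb Z\cap[0,2M):\ (\alpha t+\beta)\bmod 1<\rho\}.\tag{1}$$
The events $\{t\in S\}$ are pairwise independent and have probability $\rho$.

**Proposition 1.** *Under Assumptions 1–2, let $B\in\mathcal B_m(k)$. With probability at least $1-2/q$, there is $b\in\mathcal B_M(640k/(cq))$ such that every $\varphi\in\mathcal P_\ell$ admits a decomposition*
$$z^{2M+\ell}\,b\,\varphi=p+Bg+r,\qquad \|p\|+\|g\|+\|r\|/\eta\lesssim\|\varphi\|,\tag{2}$$
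*with $p\in\mathcal P(2S)$, $g\in\mathcal P_{4M}$ and $r$ continuous on $\mathbb T$.*

Pairwise independence shows that $S$ represents all but a few directions modulo $B$ (Lemma 1). These directions have no structure, so the argument cannot be iterated as it stands. Passing to $2S$ replaces them by the zeros of $b$, through a result on linear spaces of Hankel matrices (Lemma 2).

### 3.2 Stable Recovery of Sparse Positive Measures

**Two invariants.** For a measure $\sigma$, consider the properties

- $\mathsf A(B,D,\Delta)$: $\ |\sigma(B\chi)|\le\Delta\|\chi\|$ for all $\chi\in\mathcal T_D$;
- $\mathsf P(B,D,\Delta)$: $\ \sigma$ is real, and $|\sigma(B^2\chi)|\le\sigma(|B|^2\psi)+\Delta\|\psi\|$ for all $\chi,\psi\in\mathcal T_D$ with $|\chi|\le\psi$ on $\mathbb T$.

The first says that $B$ nearly annihilates $\sigma$. The second holds with $\Delta=0$ when $\sigma=\nu-\mu$, the measure $\nu$ is positive and $B$ vanishes on the support of $\mu$. A round transfers either property from $B$ to $b^2$, and repeated rounds reduce $B$ to a constant.

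**Proposition 2.** *Under Assumption 1, let $\kappa\in[(\log\log d)^{-3},1/20]$, $\gamma\in(0,1/2)$ and $1\le k\le d$, and let $D\in[d^{1/5},d]$ be an integer. There is a random set of integers $R\subset[-2D,2D]$, whose law does not depend on $\eta$, with*
$$\mathbb E|R|\le(\kappa\gamma)^{-C_\delta}\sqrt k,$$
*and such that for each $B\in\mathcal B_{D/400}(k)$ the following holds with probability at least $1-\gamma$. Whenever $\Delta\ge\eta$, $\|\sigma\|\le3$, $\sum_{t\in R-R}|\hat\sigma(t)|\le\eta$, and $\sigma$ satisfies $\mathsf A(B,D,\Delta)$ or $\mathsf P(B,D,\Delta)$, one has*
$$|\sigma(\chi)|\le\eta^{-\kappa}\Delta\|\chi\|\qquad\text{for all }\chi\in\mathcal T_{D/2}.$$

**Reaching the last lags.** Proposition 2 recovers only a fraction of the range of lags that it samples. Applying it at every dyadic distance from the last lag would cost a factor $\log d$. We avoid this by showing that, once all but the last $t$ lags are known, the relevant degree drops to about $kt/d$ (Lemma 3).

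**Theorem 1.** *Let $\delta\in(0,1)$ and $1\le k<d$. There is a random array $R$ with $|R|\le C_\delta\sqrt k$ and the following property. Let $\mu$ be any probability measure on $\mathbb T$ supported on at most $k$ points, and let $0<\eta\le d^{-\delta}$. With probability at least $9/10$, every positive measure $\nu$ satisfies*
$$\sum_{t\in R-R}|\hat\nu(t)-\hat\mu(t)|\le\eta\quad\Longrightarrow\quad\max_{|t|<d}|\hat\nu(t)-\hat\mu(t)|\le\eta^{1/3}.$$

**Remark 1 (Number of coefficients).** The set $R-R$ has at most $C_\delta k$ elements. It is classical that positivity and $O(k)$ exact coefficients identify $\mu$; see [7]. Theorem 1 adds stability at resolution $1/d$, under adversarial errors and without separation.

### 3.3 Sample Complexity Bounds

**The estimator.** Let $\widehat\Sigma_{uv}=n^{-1}\sum_ix^{(i)}_ux^{(i)}_v$ for $u,v\in R$. Let $\widehat T$ solve the semidefinite program
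$$\min\Big\{\sum_{u,v\in R}|T'_{uv}-\widehat\Sigma_{uv}|:\ T'\in\mathbb R^{d\times d}\text{ is Toeplitz and positive semidefinite}\Big\}.\tag{3}$$
The Blaschke products appear only in the analysis.

**Theorem 2.** *Let $\delta\in(0,1)$ and $1\le k<d$. There is a random array of at most $C_\delta\sqrt k$ sensors with which, for every $\varepsilon\in(0,1)$, the estimator (3) is $\varepsilon$-accurate provided that*
$$n\ge C_\delta\,k^2\big(d^\delta+(k/\varepsilon)^6\big).$$

**Lower bounds.** Neither the power of $d$ nor the randomization can be removed.

**Theorem 3.** *Let $d\ge40k$, and suppose that an array of at most $s$ sensors and some estimator are $1/3$-accurate with $n$ samples.*

*(i) If $k\ge20s\log(10s)$, then $n\ge(Cs^2)^{-1}\big(d/(20k)\big)^{k/s^2}$.*

*(ii) If the array is deterministic, $k\ge8s$ and $d\ge C^s$, then $n\ge d^{\,k/(2s)}$.*

**Remark 2 (Arrays of size $A\sqrt k$).** Fix $A$ and a large $k$, and let $d\to\infty$. By (i), $n$ grows at least like $d^{1/A^2}$. The exponent in Theorem 2 must therefore be positive, and $C_\delta$ must grow as $\delta\to0$. By (ii), a deterministic array needs $d^{\sqrt k/(2A)}$ samples, which no fixed polynomial in $d$ and $k$ bounds.

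## 4 Conclusion

A stationary covariance of rank $k$ can be learned from polynomially many samples with $O(\sqrt k)$ fixed sensors, whatever its frequencies, and the sensors must be placed at random for this to hold. The result concerns orders of magnitude: the constants are large, and we have not optimized the powers of $k$ and $1/\varepsilon$. Two questions remain. The first is whether the dependence on $\varepsilon$ can be lowered to $\varepsilon^{-2}$ with arrays of this size. The second is whether the constant $C_\delta$ in the size of the array can be taken of order $\delta^{-1/2}$, which would match Theorem 3(i).

## References

1. V. M. Adamjan, D. Z. Arov, M. G. Kreĭn. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15, 1971.
2. J. A. Ball, J. W. Helton. A Beurling–Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory. *J. Operator Theory* 9, 1983.
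3. D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.
4. X. Chen, D. M. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
5. F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.
6. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
7. Y. de Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.
8. Y. C. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020. arXiv:1905.05643.
9. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.
10. H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.
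11. H. Lawrence, J. Li, C. Musco, C. Musco. Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. *ICASSP*, 2020. arXiv:1911.08015.
12. B. Matei, Y. Meyer. Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ.* 55, 2010.
13. C. Musco, K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. arXiv:2404.13757, 2024.
14. V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
15. H. Qiao, P. Pal. Gridless line spectrum estimation and low-rank Toeplitz matrix compression using structured samplers: a regularization-free approach. *IEEE Trans. Signal Process.* 65, 2017.
16. P. Sarangi, M. C. Hücümenoğlu, R. Rajamäki, P. Pal. Super-resolution with sparse arrays: a non-asymptotic analysis of spatio-temporal trade-offs. arXiv:2301.01734, 2023.
17. D. Sarason. Generalized interpolation in $H^\infty$. *Trans. Amer. Math. Soc.* 127, 1967.
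18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

---

Appendix A proves three lemmas on model spaces and Hankel matrices. Appendix B proves the results of Section 3.

## A Auxiliary Results

### A.1 Sampling a Model Space

Write $|x|_2$ for the Euclidean norm of the coefficients of a polynomial $x$ in the variable $z$.

**Lemma 1.** *In the setting of Proposition 1, the following holds with probability at least $1-2/q$. There is a subspace $U\subset\mathcal P([M,2M))$ of codimension at most $10k/(cq)$, with linear maps $x\mapsto p_x\in\mathcal P(S)$, $g_x\in\mathcal P_{2M}$, $r_x\in H^2_m$ on $U$, such that*
$$x=p_x+Bg_x+r_x,\qquad\|x\|+\|p_x\|+\|g_x\|+\|r_x\|/\eta\lesssim\sqrt M\,|x|_2 .$$

*Proof.* If $\rho=1$, take $p_x=x$. Assume $\rho<1$. Let $P$ be the projection onto $K_B$ and $v_t=P\zeta^t$. Then $\sum_tv_tv_t^*=I$ on $K_B$. Also $v_{t+1}=Zv_t$, where $Z=PV_\zeta|_{K_B}$ is a contraction. For finitely supported weights $w\ge0$, define
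$$G(w)=\eta^2I+\sum_tw_tv_tv_t^*,\qquad\Phi(w)=\log\det\big(\eta^{-2}G(w)\big),$$
and identify sets with their indicators. On sets, $\Phi$ is monotone and submodular, vanishes at $\emptyset$, and is at most $3kL$. Since $Z$ is a contraction, $\Phi(A+1)\le\Phi(A)$.

*Choice of a window.* Let $h=\lfloor M/q\rfloor\ge M/(2q)$ and $J_j=\mathbb Z\cap[jh,2M)$. By telescoping, some $0\le j<q$ satisfies $\Phi(J_j)-\Phi(J_{j+1})\le3kL/q$. Put $J=J_j$, which contains every integer of $[M,2M)$.

*Reweighting.* We flatten the leverage scores, following an idea of [6]. Let $\theta=qk/h\le\rho/q^2$, and let $w$ minimize $\Phi(w)-\theta\sum_t\log w_t$ over $(0,1]^J$. Put $u_t=\sqrt{w_t}\,G(w)^{-1/2}v_t$. The derivative of $\Phi$ with respect to $\log w_t$ is $\|u_t\|_m^2$. Hence $\|u_t\|_m^2\le\theta$, with equality on $E=\{t:w_t<1\}$. As $\sum_t\|u_t\|_m^2\le k$, we get $|E|\le h/q$.

The translates $(J\setminus E)+i$, for $0\le i<h$, cover each point of $J_{j+1}$ at least $h-|E|$ times. Shearer's inequality [5] states that a monotone submodular function vanishing at $\emptyset$ satisfies $\sum_i\Phi(A_i)\ge N\Phi(A)$ when the $A_i$ cover $A$ at least $N$ times. Therefore
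$$\Phi(w)\ge\Phi(J\setminus E)\ge(1-1/q)\,\Phi(J_{j+1})\ge\Phi(J)-6kL/q .$$
Since $G(w)\preceq G(J)$, the inequality of quadratic forms $G(J)\le\eta^{-c}G(w)$ holds on a subspace of codimension at most $6k/(cq)$.

*Sampling.* Let $Y=\sum_{t\in J}(\mathbf 1_S(t)/\rho-1)u_tu_t^*$. Pairwise independence gives $\mathbb E\|Y\|_F^2\le\theta k/\rho\le k/q^2$. By the Markov and Chebyshev inequalities, with probability at least $1-2/q$,
$$\|Y\|_F^2\le k/q\qquad\text{and}\qquad|S|\le4\rho M .$$
Then at most $4k/q$ eigenvalues of $Y$ are below $-1/2$. Set $G_S=G(\mathbf 1_S/\rho)$. Since $G_S\succeq G(w)^{1/2}(I+Y)G(w)^{1/2}$, we have $G(J)\le2\eta^{-c}G_S$ on a subspace of codimension at most $10k/(cq)$. By the min–max principle, there is a subspace $U\subset\mathcal P([M,2M))$ of at most this codimension on which
$$\|G_S^{-1/2}Px\|_m^2\le2\eta^{-c}\|x\|_m^2\lesssim|x|_2^2 .$$
The last step uses $e^{2ML/m}\le\eta^{-2c}$.

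*The decomposition.* For $x\in U$, put
$$f=G_S^{-1}Px,\qquad p_x=\rho^{-1}\sum_{t\in S}\langle f,v_t\rangle\zeta^t,\qquad r_x=\eta^2f,\qquad g_x=V_B^*(x-p_x).$$
Then $Px=Pp_x+r_x$, so that $x=p_x+Bg_x+r_x$. Moreover,
$$\rho\|p_x\|_m^2+\eta^{-2}\|r_x\|_m^2=\langle G_Sf,f\rangle\lesssim|x|_2^2 .$$
This bounds $\|r_x\|$, since $\Theta_m\lesssim M$. By Cauchy–Schwarz and $|S|\le4\rho M$, the coefficients of $x$ and $p_x$ in the basis $(\zeta^t)$ have $\ell^1$ norm $\lesssim\sqrt M|x|_2$. This bounds $\|x\|$ and $\|p_x\|$. Finally, $V_B^*\zeta^t$ is the Taylor polynomial of $B$ of degree $t$ with its coefficients reversed and conjugated. By (F1) it is bounded by $C\log d$, which bounds $\|g_x\|$. ∎

### A.2 A Common Annihilator for Hankel Matrices of Nearly Low Rank

Fact (F3) provides an annihilator for a single matrix. The next lemma provides one for a whole linear space, with a logarithmic loss. Its first step is a quantitative form of an argument of Flanders [9] on spaces of matrices of bounded rank.

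**Lemma 2.** *Let $\lambda\mapsto H_\lambda$ be a linear map from a complex vector space with norm $|\!|\!|\cdot|\!|\!|$ to trace-class Hankel matrices. Suppose that, for an integer $N\ge0$, some $K\ge2$ and all $\lambda$,*
$$\sum_{j>N}s_j(H_\lambda)\le|\!|\!|\lambda|\!|\!|,\qquad\|H_\lambda\|_{op}\le K|\!|\!|\lambda|\!|\!| .$$
*Then some Blaschke product $b$ of degree at most $32N$ satisfies, for all $\lambda$,*
$$\|H_\lambda V_b\|_*\le C\log^2\big(K(N+1)\big)\,|\!|\!|\lambda|\!|\!| .$$

*Proof.* If $N=0$, take $b=1$. Let $N\ge1$. For an isometry $V$,
$$\|HV\|_{op}\le1\quad\Longrightarrow\quad(I+H^*H)^{-1}\succeq\tfrac12VV^*,\tag{4}$$
because $\|(I+H^*H)^{1/2}V\|_{op}^2\le2$.

*Step 1: finite families.* Take finitely many $\lambda_i$, with *cost* $\sum_i|\!|\!|\lambda_i|\!|\!|$, and let $N'=N+\text{cost}$. Write $H_i=H_{\lambda_i}$. Let $\Gamma$ be the Hankel matrix with vector entries obtained by stacking the $H_i$, so that $\Gamma^*\Gamma=\sum_iH_i^*H_i$.

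Let $H=\sum_i\xi_iH_i$, with independent standard complex Gaussians $\xi_i$, and put $F_i=\mathrm{tr}[(I+H^*H)^{-1}H_i^*H]$. Differentiating, and using $I-H(I+H^*H)^{-1}H^*=(I+HH^*)^{-1}$, gives
$$X:=\sum_i\frac{\partial F_i}{\partial\xi_i}=\sum_i\mathrm{tr}\big[(I+HH^*)^{-1}H_i(I+H^*H)^{-1}H_i^*\big]\ge0 .$$
On the other hand,
$$X':=\sum_i\bar\xi_iF_i=\sum_j\frac{s_j(H)^2}{1+s_j(H)^2}\le N+\sum_i|\xi_i|\,|\!|\!|\lambda_i|\!|\!| .$$
Gaussian integration by parts yields $\mathbb EX=\mathbb EX'\le N'$. Fix an outcome with $X+X'\le2N'$.

At most $4N'$ singular values of $H$ exceed $1$. By (F3), $\|HV_{b_0}\|_{op}\le1$ for some $b_0$ of degree at most $4N'$. Since $H^\top=H$, the matrix $HH^*$ is the complex conjugate of $H^*H$. Applying (4) and its conjugate to $X$, we get
$$\sum_i\|V_{b_0}^\top H_iV_{b_0}\|_F^2\le4X\le8N' .$$
The Hankel structure gives $V_{b_0}^\top H_iV_{b_0}=H_iV_{b_0^2}$. So $\Gamma$ has squared Frobenius norm at most $8N'$ on a subspace of codimension at most $8N'$. Consequently, at most $16N'$ of its singular values exceed $1$, and
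$$\Psi:=\log\det(I+\Gamma^*\Gamma)\le8N'\big(1+\log(1+\|\Gamma\|_{op}^2)\big).$$
In particular, every family of cost at most $2N$ has $\Psi\le AN$, where $A=24\big(1+\log(1+4N^2K^2)\big)$.

*Step 2: greedy selection.* Starting from the empty family, we maintain $\text{cost}\le N$ and $\Psi\ge A\cdot\text{cost}$. By Step 1 and (F3), the current family admits $b$ of degree at most $32N$ with $\|\Gamma V_b\|_{op}\le1$.

Suppose that $s_j(H_\lambda V_b)>3A|\!|\!|\lambda|\!|\!|/j$ for some $\lambda$ and some $j\le N$. Rescale $\lambda$ so that this singular value equals $1$, and add it to the family. By (4), $\Psi$ increases by
$$\log\det\big(I+H_\lambda(I+\Gamma^*\Gamma)^{-1}H_\lambda^*\big)\ge j\log(3/2)\ge A|\!|\!|\lambda|\!|\!| .$$
The new cost is at most $2N$, so $A\cdot\text{cost}\le\Psi\le AN$. Both invariants are thus preserved.

Each addition raises $\Psi$ by at least $\log(3/2)$, so the process stops. Then $s_j(H_\lambda V_b)\le3A|\!|\!|\lambda|\!|\!|/j$ for all $\lambda$ and all $j\le N$. Summing over $j$, with $s_j(H_\lambda V_b)\le s_j(H_\lambda)$ for $j>N$, proves the lemma. ∎

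### A.3 Removing a Delay

**Lemma 3.** *Let $B\in\mathcal B_m(k)$ have all its zeros on $\mathbb T$, let $t\ge1$ be an integer and let $\kappa>0$. There is $b\in\mathcal B_m\big(\min(k,kt/(\kappa m))\big)$ such that*
$$b=z^tG+BG',$$
*where $G$ and $G'$ are analytic and bounded by $2\eta^{-\kappa}$ on $\mathbb D_m$.*

*Proof.* Let $P$ and $Z$ be as in Lemma 1. The eigenvalues of $Z$ are the zeros of $B$ in the variable $\zeta$, so $|\det Z^t|\ge\eta^{kt/m}$. As $Z^t$ is a contraction, at most $\min(k,kt/(\kappa m))$ singular values of $Z^{-t}$ exceed $\eta^{-\kappa}$.

Choose a polynomial $F$ such that $B$ divides $\zeta^tF-1$. Then $PV_F=Z^{-t}P$. By (F3) and (F4), there are $b$ of the stated degree and $G_0$ bounded by $\eta^{-\kappa}$ such that $B$ divides $G_0-Fb$. Hence $B$ divides $b-\zeta^tG_0$, and the quotient $G'$ is bounded by $1+\eta^{-\kappa}$. Take $G=e^{-Lt/m}G_0$. ∎

## B Technical Proofs

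### B.1 Proof of Proposition 1

Work on the event of Lemma 1. Let $N$ be the codimension of $U$, and let $\Pi$ be the orthogonal projection of $H^2_M$ onto $z^{-M}U$. For a complex measure $\lambda$, let $H_\lambda$ be the matrix of the bilinear form $(x,y)\mapsto\lambda(z^{2M}xy)$ on $H^2_M$. Explicitly,
$$H_\lambda=\int z^{2M}\,v(z)v(z)^\top d\lambda(z),\qquad v(z)=(e^{-Lt/M}z^t)_{t\ge0}.$$
Define
$$|\!|\!|\lambda|\!|\!|=\|\Pi^\top H_\lambda\Pi\|_*+2\Theta_M\eta\|\lambda\| .$$

The vector $v(z)$ has norm $\Theta_M^{1/2}$, and its coordinates $t\ge M$ have norm $\eta\Theta_M^{1/2}$. So $H_\lambda$ is within $2\Theta_M\eta\|\lambda\|$ in trace norm of its leading $M\times M$ block. That block differs from $\Pi^\top H_\lambda\Pi$ by a matrix of rank at most $2N$. Lemma 2 therefore applies with $2N$ and $K=1/\eta$. It gives $b\in\mathcal B_M(640k/(cq))$ with $\|H_\lambda V_b\|_*\lesssim|\!|\!|\lambda|\!|\!|$ for all $\lambda$.

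We next bound $|\!|\!|\lambda|\!|\!|$. By the singular value decomposition, $\|\Pi^\top H_\lambda\Pi\|_*=\lambda(\sum_ix_iy_i)$ for some $x_i,y_i\in U$ such that $(z^{-M}x_i)$ and $(z^{-M}y_i)$ are orthonormal in $H^2_M$. Lemma 1 gives
$$xy=p_xp_y+B(g_xy+p_xg_y)+(r_xy+p_xr_y).$$
Fix $z\in\mathbb T$. Since $|x|_2\le\|z^{-M}x\|_M$, the linear functionals $x(z)$, $p_x(z)$, $g_x(z)$ and $r_x(z)/\eta$ are $\lesssim\sqrt M\|z^{-M}x\|_M$. By the Bessel and Cauchy–Schwarz inequalities,
$$\sum_ix_iy_i=p+Bg+r,\qquad p\in\mathcal P(2S),\quad g\in\mathcal P_{4M},\quad\|p\|+\|g\|+\|r\|/\eta\lesssim M .$$
Let $\mathcal K$ be the set of all such sums $p+Bg+r$ with $r$ continuous and $\|p\|,\|g\|,\|r\|/\eta\le1$. We have shown that $|\!|\!|\lambda|\!|\!|\lesssim M\sup_{f\in\mathcal K}|\lambda(f)|$.

Now let $\varphi\in\mathcal P_\ell$. It is bounded by $e^{L\ell/M}\|\varphi\|$ on $\mathbb D_M$. Writing $z^\ell=(\ell+1)^{-1}\sum_{j=0}^\ell z^jz^{\ell-j}$, we obtain
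$$|\lambda(z^{2M+\ell}b\varphi)|\le\frac{e^{L\ell/M}}{\ell+1}\|H_\lambda V_bV_\varphi\|_*\le\frac{\eta^{-2c}\|\varphi\|}{cM}\|H_\lambda V_b\|_*\lesssim\|\varphi\|\sup_{f\in\mathcal K}|\lambda(f)| .$$
This holds for every $\lambda$. The set $\mathcal K$ is closed, convex and balanced in $C(\mathbb T)$, so (2) follows from the Hahn–Banach theorem. ∎

### B.2 Proof of Proposition 2

Consider first one round on which (2) holds, with $200m\le D\le d$ and $D/a\le\eta^{-c}$. Let $Q=\lceil d^{\delta c}\rceil$, and set
$$O=\{0\}\cup\{Q^j:j\ge0,\ Q^j\le\ell\},\qquad W=(a\mathbb Z\cap[-D,D])+O-O,$$
$$\Lambda=W+\big(2S\cup4S\cup(2S-2S)\big).$$
Then $|O|\le2+1/(\delta c)$, and every integer of $[0,\ell]$ is a sum of at most $Q|O|\lesssim1$ elements of $O$.

Assume that $\|\sigma\|\le3$, $\Delta\ge\eta$ and $\sum_{t\in\Lambda}|\hat\sigma(t)|\le\eta$. With $L^1$ taken for the uniform probability measure on $\mathbb T$,
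$$|\sigma(f)|\le\eta\|f\|_{L^1}\qquad\text{for }f\in\mathcal P(\Lambda).\tag{5}$$
We show that each invariant passes from $(B,D,\Delta)$ to $(b^2,D-100m,\Delta')$ with $\Delta'\lesssim\Delta$.

Write $f\approx f'$ when $\|f-f'\|\lesssim\eta$. By (F1), any $\chi\in\mathcal T_D$ can be *split into blocks* as $\chi=\sum_{u\in a\mathbb Z}z^u\varphi_u$, with $\varphi_u\in\mathcal P_{a-1}$ and $\sum_u\|\varphi_u\|\lesssim\|\chi\|$.

**Transfer of $\mathsf A$.** Let $\chi\in\mathcal T_{D-100m}$ with $\|\chi\|\le1$. Split $z^{-2M-\ell}\widetilde b\chi$ into blocks and apply (2) to each. This gives
$$b^2\chi\approx\sum_uz^u(p_u+Bg_u),\qquad\sum_u(\|p_u\|+\|g_u\|)\lesssim1,$$
with $z^up_u\in\mathcal P(\Lambda)$ and $z^ug_u\in\mathcal T_D$. By (5) and $\mathsf A(B,D,\Delta)$, we get $|\sigma(b^2\chi)|\lesssim\Delta$.

**Transfer of $\mathsf P$.** Let $(p_*,g_*,r_*)$ be a decomposition (2) for $\varphi=1$. The main task is to show that $p_*^2$ nearly annihilates $\sigma$.

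*Step 1: a linear decomposition.* The function
$$\sigma(|B|^2\psi)-\mathrm{Re}\,\sigma(B^2\chi)+\Delta\tau(\psi)$$
is affine in $(\chi,\psi)$ on the compact convex set $\{|\chi|\le\psi\le1\}\subset\mathcal T_D^2$, and affine in the probability measure $\tau$. Its maximum over $\tau$ is nonnegative by $\mathsf P(B,D,\Delta)$. By the minimax theorem, a single $\tau$ satisfies
$$|\sigma(B^2\chi)|\le\sigma(|B|^2\psi)+\Delta\tau(\psi)\qquad\text{for all }\chi,\psi\in\mathcal T_D\text{ with }|\chi|\le\psi.\tag{6}$$

Let $\omega$ be the sum of $|\sigma|$, $\tau$ and the uniform probability measure. It has mass at most $5$. Write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. For $\varphi\in\mathcal P_\ell$, let $(p_\varphi,g_\varphi,r_\varphi)$ minimize $\|p\|_\omega^2+\|g\|_\omega^2+\eta^{-2}\|r\|_\omega^2$ among the solutions of the identity in (2), allowing $r\in L^2(\omega)$. A minimum-norm solution in a Hilbert space depends linearly on $\varphi$. By (2), the minimum is $\lesssim\|\varphi\|^2$.

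*Step 2: products of relations are small.* Call $e\in\mathcal P(2S+O)$ a *relation* if
$$e=Bg+r,\qquad g\in\mathcal P_{5M},\qquad\|e\|_\omega+\|g\|_\omega+\|r\|_\omega/\eta\lesssim1 .$$
Since $|e|^2\in\mathcal P(\Lambda)$, (5) gives $\sigma(|Bg|^2)=\sigma(|e-r|^2)\lesssim\eta$. Also $\tau(|g|^2)\lesssim1$. Given two relations $e,e'$ and $f\in\mathcal T_{D-10M}$, apply (6) with $\chi=fgg'$ and $\psi=\|f\|(|g|^2+|g'|^2)/2$. As $ee'-B^2gg'=re'+(e-r)r'$, we obtain
$$|\sigma(fee')|\lesssim\Delta\|f\|.\tag{7}$$
The polynomial $p_*-p_1$ is a relation. So is $z^op_\varphi-p_{z^o\varphi}$ whenever $o\in O$, $\varphi\in\mathcal P_{\ell-o}$ and $\|\varphi\|\le1$. In both cases, subtract the two decompositions of the same function.

*Step 3: multiplication by $p_*$.* Let $h\in\{a,2a\}$ and $\varphi\in\mathcal P_h$. For a second variable $w$, write
$$\frac{\varphi(z)-\varphi(w)}{z-w}=\sum_{j=0}^{h-1}z^j\varphi_j(w).$$
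Each $\varphi_j$ is a shifted tail of $\varphi$, so $\|\varphi_j\|\lesssim\|\varphi\|$ by (F1). Summing a geometric series shows that
$$z^h\big(\varphi(z)-\varphi(w)\big)=\frac1h\sum_{t=0}^{h-1}z^{h-t}(z^t-w^t)\big(\varphi(z)-\varphi(w)\big)+\frac zh(z^h-w^h)\sum_{j=0}^{h-1}z^j\varphi_j(w).$$
Each $z^t-w^t$ telescopes into $\lesssim1$ terms of the form $z^i(z^o-w^o)w^{t-i-o}$ with $o\in O$. The right-hand side is thus a sum
$$\sum_if_i(z)\,(z^{o_i}-w^{o_i})\,\psi_i(w),\qquad\|\psi_i\|\le1,\quad\sum_i\|f_i\|\lesssim\|\varphi\|,$$
whose terms have degree at most $2h\le\ell$ in each variable.

Apply the linear map $\psi\mapsto p_\psi$ in the variable $w$, evaluate at $w=z$, and add $z^h\varphi\,(p_*-p_1)$. The result is
$$\varphi p_*=p_\varphi+z^{-h}\sum_if_ie_i,\qquad f_i\in\mathcal P_{2h},\quad\sum_i\|f_i\|\lesssim\|\varphi\|,\tag{8}$$
where the $e_i$ are relations.

Use (8) for $\varphi\in\mathcal P_a$ with $h=a$, and then for each $f_i$ with $h=2a$:
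$$\varphi p_*^2=p_\varphi p_*+z^{-a}\sum_ip_{f_i}e_i+z^{-3a}\sum_{i,j}f_{ij}\,e_i\,e_{ij}.$$
Multiply by $z^u$, where $u\in a\mathbb Z$ and $|u|\le D-11M$. The first two terms lie in $\mathcal P(\Lambda)$ and have $L^1$ norm $\lesssim\|\varphi\|$, so (5) applies. The third is covered by (7). Splitting into blocks, we conclude that
$$|\sigma(p_*^2\chi)|\lesssim\Delta\|\chi\|\qquad\text{for }\chi\in\mathcal T_{D-12M}.\tag{9}$$
As $\sigma$ is real, the same holds for $\bar p_*^{\,2}$.

*Step 4: the new invariant.* By (2) and (F1),
$$b^2\approx z^{-4M-2\ell}p_*^2+BG,\qquad G=z^{-4M-2\ell}g_*\,(z^{2M+\ell}\widetilde b+p_*)\in\mathcal T_{8M},\qquad\|G\|\lesssim1 .$$
Let $\chi,\psi\in\mathcal T_{D-100m}$ with $|\chi|\le\psi\le1$. Expand $b^4\chi$ and $|b|^4\psi$ using this formula. In every term containing $p_*^2$ or $\bar p_*^{\,2}$, replace $B$ by $\widetilde B$ and apply (9). This yields
$$|\sigma(b^4\chi)-\sigma(B^2G^2\chi)|+|\sigma(|b|^4\psi)-\sigma(|B|^2|G|^2\psi)|\lesssim\Delta .$$
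Applying $\mathsf P(B,D,\Delta)$ to the pair $(G^2\chi,|G|^2\psi)$ now gives $\mathsf P(b^2,D-100m,\Delta')$ with $\Delta'\lesssim\Delta$.

**The sensors of one round.** Let $Y$ be one of $2S$, $4S$ and $2S-2S$. Its diameter is at most $8M$. If $y$ is a difference of two of its elements, then $\alpha y$ is within $4\rho$ of an integer, by (1).

Cut the range of $Y$ into $N=\lceil\sqrt{\rho M}\rceil$ equal intervals. Let $\mathcal C_Y$ contain the largest element of $Y$ in each interval that meets $Y$. Then $Y\subset\mathcal C_Y-\mathcal F$, where
$$\mathcal F=\{y\in\mathbb Z\cap[0,8M/N]:\ \mathrm{dist}(\alpha y,\mathbb Z)\le4\rho\},\qquad\mathbb E|\mathcal F|\le1+64\rho M/N .$$
The set $\mathcal F\cup\bigcup_Y(W+\mathcal C_Y)$ lies in $[-2D,2D]$, and its difference set contains $\Lambda$. Its expected size is at most $C|W|q^2\sqrt k$.

**Iteration.** For constants $C_1$ and $C_2$ chosen below, put
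$$c_i=\frac{\kappa}{C_1i^2},\qquad q_1=(\kappa\gamma)^{-C_2},\qquad q_{i+1}=q_i^{1.1},\qquad k_{i-1}=k\,(q_1/q_i)^5,$$
$$m_0=D/400,\qquad m_i=\lfloor c_im_{i-1}\rfloor,\qquad D_0=D,\qquad D_i=D_{i-1}-100m_{i-1}.$$
Then $k_i=k_{i-1}q_i^{-1/2}$ and $D_i\ge D/2$. As long as $k_{i-1}\ge1$, run round $i$ with parameters $(c_i,\lceil q_i\rceil,k_{i-1},m_{i-1},D_{i-1})$ and an independent Bohr set. Let $R$ be the union of the sensors of all rounds.

There are $O(\log\log d)$ rounds, and in round $i$,
$$D/a\le(Ci/\kappa)^{4i},\qquad|W|\le(C_\delta i/\kappa)^{8i}.$$
For large $d$, it follows that $c_i\ge(\log\log d)^{-6}$, $a\ge1$ and $D/a\le\eta^{-c_i}$. The preceding analysis therefore applies to every round.

Since $q_i$ grows doubly exponentially, we can choose $C_2$, depending on $\delta$ only, so that
$$1280/c_i\le q_i^{1/2},\qquad|W|\le q_i^{1/4}\ \text{ in round }i,\qquad\sum_i2/q_i\le\gamma .$$
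The expected size of $R$ is then at most
$$C\sum_iq_i^{9/4}\sqrt{k_{i-1}}=Cq_1^{5/2}\sqrt k\sum_iq_i^{-1/4}\le(\kappa\gamma)^{-C_\delta}\sqrt k .$$

Start from $B_0=B$. In round $i$, apply Proposition 1 to $B_{i-1}$, conditionally on the earlier rounds, and set $B_i=b^2\in\mathcal B_{m_i}(k_i)$. All rounds succeed with probability at least $1-\gamma$, and this event does not depend on $\sigma$. The last $B_i$ has degree less than $1$, so it is a unimodular constant. The total loss is $\prod_i\eta^{-Cc_i}\le\eta^{-\kappa/2}$ for a large absolute constant $C_1$.

We arrive at $\mathsf A(1,D/2,\eta^{-\kappa/2}\Delta)$ or $\mathsf P(1,D/2,\eta^{-\kappa/2}\Delta)$. The former gives the claim. In the latter, take the constant function $\psi=\|\chi\|$ and use $|\hat\sigma(0)|\le\eta$. ∎

### B.3 Proof of Theorem 1

If $d<d_0(\delta)$, use all sites. Otherwise let $\sigma=\nu-\mu$. The hypothesis at $t=0$ gives $\|\nu\|\le2$ and $\|\sigma\|\le3$. The array is a union of translates of the sets of Proposition 2, together with one deterministic set.

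**Localizing $\nu$.** Let $D=\lfloor d/8\rfloor$ and $m=D/400$. Let $B\in\mathcal B_m(k)$ have the atoms of $\mu$ as its zeros, so that $\mathsf P(B,D,\eta)$ holds. Apply Proposition 2 with $\kappa=1/20$ and $\gamma=1/100$, translating its sensors by $2D$. We get $|\sigma(\chi)|\le\eta^{0.95}\|\chi\|$ on $\mathcal T_{D/2}$. Taking $\chi=|\widetilde B|^2$ and using (F1) gives $\nu(|B|^2)=\sigma(|B|^2)\le\eta^{0.9}/2$. By Cauchy–Schwarz,
$$|\sigma(Bf)|=|\nu(Bf)|\le\eta^{0.45}\|f\|\qquad\text{for every continuous }f.\tag{10}$$

**Stages.** Put $\lambda=z^{-d}\sigma$. Since $\sigma$ is real, it suffices to bound $\hat\lambda(t)$ for $1\le t\le d$. Let $h=\lceil\sqrt k\rceil$, and include the sites $i$ and $d-1-ih$, for $0\le i\le h$, that lie in $[0,d)$. Their differences contain every integer of $[d-k,d)$, so $|\hat\lambda(t)|\le\eta$ for $1\le t\le k$.

Define
$$t_0=d,\qquad t_j=d\,2^{-2^j}\ \ (j\ge1),\qquad\kappa_j=\frac1{50(j+1)^2},\qquad\Delta_0=\eta^{0.45},\qquad\Delta_{j+1}=\eta^{-3\kappa_j}\Delta_j .$$
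Since $3\sum_j\kappa_j<0.1$, every $\Delta_j$ is at most $\eta^{1/3}$. Stage $j$ is run only if $t_j>k$, which forces $j=O(\log\log d)$. It establishes
$$|\lambda(\chi)|\le\Delta_{j+1}\|\chi\|\qquad\text{for }\chi\in\mathcal P\big([\max(t_{j+1},k),d]\big).\tag{11}$$

*The annihilator of stage $j$.* For $j=0$, take $b_0=B$ and $k_0=k$. For $j\ge1$, Lemma 3 with $t=\lceil t_j\rceil$ and $\kappa=\kappa_j$ gives $b_j=z^{\lceil t_j\rceil}G+BG'$, of degree at most
$$k_j=\min\big(k,\ Ck\,j^2\,2^{-2^j}\big).$$
These products do not depend on the array. For every analytic $F$ bounded by $1$ on $\mathbb D_m$,
$$|\lambda(b_jF\chi)|\le C(\log d)\,\eta^{-\kappa_j}\Delta_j\|\chi\|\qquad\text{for }\chi\in\mathcal P_{2t_j}.\tag{12}$$
For $j=0$ this is (10). For $j\ge1$, the term containing $BG'$ is covered by (10). In the other term, truncate $GF$ by (F1). The resulting polynomial lies in $\mathcal P([t_j,3t_j+m+1])\subset\mathcal P([t_j,d])$, so (11) of the previous stage applies.

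If $k_j<1$, then $b_j$ is constant. In this case (12) bounds all remaining coefficients by $\Delta_{j+1}$, and we stop.

*The sensors of stage $j$.* Suppose $k_j\ge1$. Cover $[\max(t_{j+1},k),t_j]$ by $O(2^j)$ intervals $[t-D_t/2,\,t+D_t/2]$, with integer centres $t$ in that range and $D_t=\lfloor t/8\rfloor$. The condition $k_j\ge1$ implies $t_{j+1}k^2\ge d/(C(j+1)^4)$. Hence $t\ge d^{1/4}$ and $D_t\ge d^{1/5}$.

For each centre $t$, draw the set $R_t$ of Proposition 2 with parameters $\kappa_j$, $k_j$, $D_t$ and $\gamma=\gamma_04^{-j}$, where $\gamma_0$ is a small absolute constant. Add the sites $R_t+2D_t$ and $R_t+2D_t+d-t$ to the array. They lie in $[0,d)$, and their differences contain $t-d+(R_t-R_t)$. So $z^t\lambda$ satisfies the noise hypothesis of Proposition 2.

Let $b_{j,t}\in\mathcal B_{D_t/400}(k_j)$ have the same zeros as $b_j$. By (F2) and (12), the measure $z^t\lambda$ satisfies $\mathsf A\big(b_{j,t},D_t,C(\log d)\eta^{-\kappa_j}\Delta_j\big)$. Proposition 2 then controls $\lambda$ on the interval centred at $t$, with a further loss $\eta^{-\kappa_j}$. Splitting $\chi$ among these intervals and the range already treated costs a factor $(\log d)^{O(1)}$, by (F1). All logarithmic factors together are at most $\eta^{-\kappa_j}$, which proves (11).

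**Size and probability.** For $\gamma_0$ small enough, all applications of Proposition 2 succeed with probability at least $19/20$. The expected size of the array is at most
$$C_\delta\sqrt k+\sum_jC\,2^j\,(\kappa_j\gamma_04^{-j})^{-C_\delta}\sqrt{k_j}\le C'_\delta\sqrt k .$$
By Markov's inequality, the size exceeds $20C'_\delta\sqrt k$ with probability at most $1/20$. In that event, replace the array by $\{0\}$. ∎

### B.4 Proof of Theorem 2

The case $T=0$ is trivial, so normalize $T_{00}=1$. Take the array of Theorem 1 for the exponent $\delta/2$, and let $\eta=\min(d^{-\delta/2},(\varepsilon/k)^3)$.

Each $\widehat\Sigma_{uv}$ is unbiased, with variance at most $2/n$. The matrix $T$ is feasible in (3). By Markov's inequality, with probability at least $9/10$,
$$\sum_{u,v\in R}|\widehat T_{uv}-T_{uv}|\le2\sum_{u,v\in R}|\widehat\Sigma_{uv}-T_{uv}|\le\frac{30|R|^2}{\sqrt n}\le\eta .$$
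Apply Theorem 1 to positive measures representing $T$ and $\widehat T$. With probability at least $4/5$, every entry of $\widehat T-T$ is at most $\varepsilon/k$ in modulus. Then
$$\|\widehat T-T\|_{op}\le\varepsilon d/k=\varepsilon\,\mathrm{tr}(T)/k\le\varepsilon\|T\|_{op}.\qquad∎$$

### B.5 Proof of Theorem 3

We use two observations.

(a) Let a real measure be supported on a rotation of the $P$-th roots of unity, where $P\le d/10$, and let $w$ be the largest modulus of its weights. Then its $d\times d$ Toeplitz matrix has operator norm between $0.9dw$ and $1.1dw$. Indeed, the Fourier vectors are orthogonal in every dimension that is a multiple of $P$, and one compares with the two such dimensions nearest to $d$.

(b) If $\Sigma,\Sigma'\succeq vI$, then the laws of $n$ samples from $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ are within total variation distance $\sqrt n\|\Sigma-\Sigma'\|_F/(2v)$. This follows from Pinsker's inequality, since the symmetrized Kullback–Leibler divergence of one sample is $\frac12\mathrm{tr}[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')]$.

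In both constructions below, sites that are congruent modulo $P$ carry the same observation up to a known sign. We may thus assume that the sites of $R$ are distinct modulo $P$. We write $T_R$ for the corresponding principal submatrix.

**Proof of Assertion (i).** Let $h=\lfloor k/2\rfloor$, $N=\lfloor d/(20h)\rfloor\ge d/(20k)$ and $P=2hN$. Partition $\{1,\dots,hN\}$ into $h$ blocks of size $N$. Form $\Omega$ by choosing one element of each block, independently and uniformly. Let $T^\Omega$ have covariance
$$\frac1h\sum_{j\in\Omega}\cos\frac{2\pi(j-1/2)t}{P}$$
at lag $t$. Its rank is at most $k$. By (a), $\|T^\Omega\|_{op}\le1.1d/(2h)$, and two distinct matrices of this family are at distance at least $0.9d/(2h)$. A $1/3$-accurate estimator therefore identifies $\Omega$ with probability at least $2/3$.

Fix $R$. The matrix $T^\Omega_R$ has mean $I$, and is a sum of independent positive semidefinite matrices of norm at most $s/h$. The matrix Chernoff bound [18] gives
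$$\mathbb P\big(T^\Omega_R\not\succeq I/2\big)\le se^{-h/(8s)}\le1/10 .$$
Group the remaining sets $\Omega$ by rounding the off-diagonal entries of $T^\Omega_R$ to a mesh of $1/(10s\sqrt n)$. There are at most $(21s\sqrt n)^{s^2/2}$ groups.

By (b), the laws in a group are within distance $1/10$ of any one of them. The probabilities of correct identification in a group $\mathcal G$ thus sum to at most $1+|\mathcal G|/10$. Averaging over $\Omega$ and $R$, we get
$$\frac23\le\frac15+\frac{(21s\sqrt n)^{s^2/2}}{N^h}.$$
Hence $n\ge(Cs^2)^{-1}N^{4h/s^2}$, and $4h\ge k$ gives the claim.

**Proof of Assertion (ii).** Choose a prime $P\in[d/20,d/10]$, and let $N=\lfloor(P-1)^{1/s}\rfloor$. By Dirichlet's simultaneous approximation theorem, some $u\in\{1,\dots,P-1\}$ satisfies $\mathrm{dist}(ur/P,\mathbb Z)\le1/N$ for all $r\in R$.

Let $h=\lfloor k/2\rfloor$ and $w_j=4^{-h}\binom{2h}{h+j}$ for $|j|\le h$. The largest of these weights is $w_0\ge1/(k+1)$. Let $\mu_\pm$ put mass $(1\pm(-1)^j)w_j$ at the distinct points $e^{2\pi iju/P}$. Each of the two measures has at most $h+1$ atoms, and
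$$\hat\mu_+(t)-\hat\mu_-(t)=2\sin^{2h}(\pi ut/P)\le2(2\pi/N)^{2h}\qquad\text{for }t\in R-R .$$

We add a common background to make the observed covariances invertible. The matrix $F=(e^{2\pi ijr/P})_{0\le j<P,\,r\in R}$ satisfies $F^*F=PI$. Let $F_0$ be a square submatrix of maximal determinant in modulus, with row set $J$ of size $|R|$. By Cramer's rule, the entries of $FF_0^{-1}$ have modulus at most $1$, so $F_0^*F_0\succeq I/s$.

Add to $\mu_\pm$ a mass $w_0/20$ at each of $e^{2\pi ij/P}$ and $e^{-2\pi ij/P}$, for every $j\in J$. The resulting matrices $T^\pm$ have rank at most $h+1+2s\le k$, and $T^\pm_R\succeq w_0I/(10s)$. By (a),
$$\|T^\pm\|_{op}\le2.31\,dw_0,\qquad\|T^+-T^-\|_{op}\ge1.8\,dw_0 .$$
A $1/3$-accurate estimator distinguishes the two matrices, so the laws of the observations are at distance at least $1/3$. By (b),
$$n\ge(Ck^6)^{-1}\big(N/(2\pi)\big)^{4h}.$$
Finally, $N\ge d^{1/s}/80$ and $4h\ge k$. When $d^{1/s}$ exceeds a large enough absolute constant, this bound is at least $d^{k/(2s)}$. ∎
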